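# QUADRATIC MARKUPS ARE OPTIMAL IN DISTRIBUTIONALLY ROBUST PRODUCT LINE PRICING WITH QUADRATIC COSTS AND TWO-MOMENT INFORMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a firm that chooses both its products and their prices under a pure characteristics demand model, in order to maximize worst-case expected profit. Every vector of characteristics can be produced at a strictly convex quadratic cost, and utilities are measured in money. The ambiguity set places nondegenerate convex constraints on the first two moments of tastes and no constraint on their support. We prove that, in every dimension and against arbitrary fixed rival offers, some optimal tariff equals the cost plus the positive part of a quadratic function. When second moments are bounded only from above, we obtain two further results. First, if the rivals offer finitely many products in the same characteristics space, at prices no lower than the firm's cost, we construct a worst-case distribution on finitely many curves. For Delage–Ye sets the problem is then one semidefinite program. Second, if consumers have $m$ outside options with affine utilities, it is optimal to offer only $m$ curves of products. The worst relative loss from confining the products to a best subspace of dimension $md$ is $\exp(-\pi\sqrt{2d}+O(\log d))$, with matching upper and lower bounds that do not involve the number of characteristics.

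**Key words.** pure characteristics demand model, distributional robustness, multidimensional screening, semidefinite programming, rational approximation

**MSC codes.** 90C15, 90C22, 91B24, 41A20

## 1. Introduction.

In the pure characteristics demand model [3], each consumer compares products through their characteristics and prices and buys the best one. Pang, Su and Lee [15] formulated the associated pricing problem with complementarity constraints. Jiang, Sun and Chen [12] introduced its distributionally robust counterpart with moment information. For a fixed catalog of $K$ products and $\nu$ possible tastes, they compute a global solution from at most $(K+1)^\nu$ subproblems.

Their model raises a further question: which products should such a firm offer, and what form do its prices take? With a known taste distribution, this is the multidimensional screening problem of Armstrong [1] and Rochet and Choné [16]. Explicit solutions of that problem are rare, even for quadratic costs.

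Robust screening has been solved in other settings. Carrasco et al. [5] treated one good under moment conditions, where the optimal payment is polynomial over the range of active valuations. Finite menus for one good are studied in [11], and one-dimensional nonlinear pricing in [2, 6]. For several goods with additive values, Carroll [8] proved that separate sales are optimal when the marginals are known. Che and Zhong [9] derived bundling from means and from dispersion bounds on disjoint groups of goods. We are not aware of an earlier solution of the Rochet–Choné model under general mean and covariance information, with or without rivals.

To present our results, we first describe the model. A product is a vector $x\in\mathbb R^\ell$, and its cost is $c(x)=\frac12\|x\|^2$. A consumer has taste $\xi=(\beta,\omega)\in\mathbb R^\ell\times\mathbb R^{s-\ell}$ and obtains utility $\beta^\top x-p(x)$ from buying $x$ at price $p(x)$. A cost $\frac12x^\top Gx+k^\top x$ with $G\succ0$ reduces to this case on replacing $x,\beta,p$ by $G^{1/2}x$, $G^{-1/2}(\beta-k)$, $p-k^\top x$.

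The best utility available from the rivals or from buying nothing is an arbitrary Borel function $u_0:\mathbb R^s\to[0,\infty)$. The component $\omega$, which may be absent, accommodates demand shocks for rival products.

A *tariff* is a proper lower semicontinuous function $p:\mathbb R^\ell\to\mathbb R\cup\{+\infty\}$ with $p(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. An infinite price means that the product is not offered, so every finite catalog is included. Put
$$U_p(\beta):=\max_x\{\beta^\top x-p(x)\}.$$
This function is finite and convex, and every maximizer belongs to $\partial U_p(\beta)$. The *margin* of $x$ is $p(x)-c(x)$, and the outside option has margin zero. Following the optimistic convention of [12], let $H(p,\xi)$ be the largest margin among the utility-maximizing options. It is Borel in $\xi$, and $u_0\ge0$ gives $H(p,\xi)\le\frac12\|\beta\|^2$. We consider
$$\text{(P)}\qquad v^*:=\sup_p\vartheta(p),\qquad \vartheta(p):=\inf_{F\in\mathcal F}\mathbb E_F[H(p,\xi)],$$
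where $\mathcal F$ consists of all distributions on $\mathbb R^s$ with $(\mathbb E_F\xi,\mathbb E_F\xi\xi^\top)\in\mathcal U$.

Throughout, $\mathcal U\subseteq\mathbb R^s\times\mathbb S^s$ is closed and convex, and it contains a point $(\mu_0,M_0)$ with $M_0\succ\mu_0\mu_0^\top$. Thus $0\le v^*<\infty$. We call $\mathcal U$ *downward closed* if $(\mu',M)\in\mathcal U$ and $M'\preceq M$ imply $(\mu',M')\in\mathcal U$. The main example is the Delage–Ye set [10],
$$(\mu'-\mu)^\top\Sigma^{-1}(\mu'-\mu)\le\gamma_1,\qquad M-\mu'\mu^\top-\mu\mu'^\top+\mu\mu^\top\preceq\gamma_2\Sigma, \tag{1.1}$$
where $\Sigma\succ0$, $\gamma_1\ge0$ and $\gamma_2>0$.

The paper makes three contributions.

- We prove that (P) always has an optimal tariff of the form $c+(\text{quadratic})_+$ (Theorem 2.5).
- For downward closed $\mathcal U$ and finitely many rival products without demand shocks, priced at or above the firm's cost, we construct a saddle point (Theorem 3.5). For (1.1), problem (P) is then a semidefinite program (SDP) of polynomial size (Theorem 3.2).
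- For downward closed $\mathcal U$ and any $m$ affine outside utilities, we show that $m$ curves of products suffice (Theorem 4.3). We also determine the sharp rate for low-dimensional product lines (Theorem 4.4). In the worst case, a fraction $1-\epsilon$ of $v^*$ needs $(1+o(1))\,m\log^2(1/\epsilon)/(2\pi^2)$ dimensions as $\epsilon\to0$, and this many always suffice.

Several ideas in the proofs have earlier sources. Improving a contract by means of its dual minorant follows the pattern of [5, 7]. One-dimensional orderings with exponential weights appear in Brooks and Du [4], and worst cases supported on a curve appear in [9]. The clustered nodes of Section 4 come from rational approximation [14, 19]. The exponent $\pi\sqrt{2d}$ is the same as for the best rational approximation of $\sqrt t$ on $[0,1]$ [18].

Section 2 proves the optimality of quadratic markups. Section 3 gives the SDP and the worst-case distribution. Section 4 studies the size of the product line, and Section 5 concludes.

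**Notations.** $\mathbb S^s$ is the space of symmetric $s\times s$ matrices, and $R^\dagger$ is the pseudoinverse of $R$. A *quadratic* is a polynomial of degree at most two. The letter $C$ denotes absolute constants that may change from line to line. The random variable $T$ is exponential with mean one. If $\psi$ is smooth and $\psi,\dot\psi=O(e^{\rho t})$ for some $\rho<1$, then
$$\mathbb E[\psi(T)-\dot\psi(T)]=\psi(0). \tag{1.2}$$
Inside an expectation, functions of $t$ are evaluated at $T$.

## 2. Properties.

In this section, we show that any tariff can be replaced by one with a quadratic markup. For a quadratic $q(\xi)=q_0+h^\top\xi+\frac12\xi^\top Q\xi$, let
$$\sigma(q):=\inf_{(\mu',M)\in\mathcal U}\left\{q_0+h^\top\mu'+\tfrac12\operatorname{tr}(QM)\right\}.$$
The function $\sigma$ is concave, positively homogeneous and upper semicontinuous. If $q\le H(p,\cdot)$, then $\sigma(q)\le\vartheta(p)$. If $\mathcal U$ is downward closed and $\sigma(q)>-\infty$, then $q$ is concave. We begin with the standard moment duality.

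LEMMA 2.1. *If $\vartheta(p)>-\infty$, there is a quadratic $q\le H(p,\cdot)$ with $\sigma(q)\ge\vartheta(p)$.*

*Proof.* The convex sets
$$\mathcal C:=\operatorname{conv}\{(\xi,\xi\xi^\top,t):t\ge H(p,\xi)\},\qquad \mathcal D:=\mathcal U\times(-\infty,\vartheta(p))$$
are disjoint. Hence some nonzero linear functional $\kappa t-\phi(\mu',M)$ is at least a constant $q_0$ on $\mathcal C$ and at most $q_0$ on $\mathcal D$. Necessarily $\kappa\ge0$. The projection of $\mathcal C$ on the moments is $\{M\succeq\mu'\mu'^\top\}$, which has $(\mu_0,M_0)$ in its interior. This excludes $\kappa=0$. Normalize $\kappa=1$ and take $q(\xi)=q_0+\phi(\xi,\xi\xi^\top)$. ∎

Next we construct a tariff whose margin is a prescribed quadratic function of the taste.

DEFINITION 2.2. *For $g(\beta)=g_0+h^\top\beta+\frac12\beta^\top Q\beta$ with $Q\preceq\frac14I$, define*
$$A:=\tfrac12I+(\tfrac14I-Q)^{1/2},\qquad b:=A^{-2}h,\qquad P_g(x):=g(b)+b^\top x+\tfrac12x^\top A^{-1}x.$$

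Under $P_g$, the best product for $\beta$ is $x_g(\beta):=A(\beta-b)$. We write $U_g$ for $U_{P_g}$. The margin at $x_g(\beta)$ equals $g(b)$ when $\beta=b$. Its gradient in $\beta$ is $A(\beta-x_g(\beta))=(A-A^2)\beta+A^2b=Q\beta+h$. Therefore
$$P_g(x)-c(x)=g(\nabla P_g(x)),\qquad \nabla g(\beta)=A(\beta-x_g(\beta)). \tag{2.1}$$

The coefficients of $P_g$ and $U_g$ are continuous in $g$, and smooth where $Q\prec\frac14I$. Conversely, a quadratic tariff with Hessian $A^{-1}$, where $A\succeq\frac12I$, equals $P_g$ for its own margin function $g$. This $g$ is concave exactly when $A\succeq I$.

We compare other tariffs with $P_g$ along the solutions of
$$\dot\beta=\beta-x_g(\beta). \tag{2.2}$$
By (2.1), $\frac{d}{dt}g(\beta)=\dot\beta^\top A\dot\beta\ge0$ along every solution.

LEMMA 2.3. *Let $\beta(t)$ solve (2.2), let $U$ be finite and convex, and let $y(t)\in\partial U(\beta(t))$. Then $D(t):=U(\beta(t))-U_g(\beta(t))$ is locally Lipschitz and, almost everywhere,*
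$$\dot D-D=\left[\beta^\top y-U(\beta)-c(y)\right]-g(\beta)+\tfrac12\|y-x_g(\beta)\|^2. \tag{2.3}$$

*Proof.* Finite convex functions are locally Lipschitz. The function $t'\mapsto U(\beta(t'))-y(t)^\top\beta(t')$ is minimal at $t'=t$. Thus, with $x=x_g(\beta)$, we have $\dot D=(y-x)^\top(\beta-x)$ wherever $D$ is differentiable. Since $g(\beta)=\beta^\top x-U_g(\beta)-c(x)$, the right side of (2.3) equals $(y-x)^\top(\beta-x)-D$. ∎

The next result says that $P_g$ leaves consumers more utility than any other way of earning the margin $g$.

PROPOSITION 2.4. *Let $p$ be a tariff and let $g$ be any quadratic on $\mathbb R^\ell$, with Hessian $Q$. Suppose that every $\beta$ with $g(\beta)>0$ has a best product under $p$ whose margin is at least $g(\beta)$. Then $Q\preceq\frac14I$, and $U_p\le U_g$ on $\{g>0\}$.*

*Proof.* On $\{g>0\}$, positivity of the margin gives $U_p(\beta)\le\frac12\|\beta\|^2$.

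Suppose that $v^\top Qv>\frac14$ for a unit vector $v$, and put $\phi(t)=U_p(tv)$. For some $\delta>0$ and almost all large $t$, the best product $y$ in the hypothesis satisfies $v^\top y=\phi'(t)$ and
$$(\tfrac18+\delta)t^2\le t\phi'-\phi-\tfrac12\|y\|^2\le t\phi'-\phi-\tfrac12\phi'^2\le\tfrac12t\phi'-\phi+\tfrac18t^2.$$
Hence $(\phi/t^2)'\ge2\delta/t$, which contradicts $\phi(t)\le t^2/2$. So $Q\preceq\frac14I$.

Assume first that $Q\prec\frac14I$. Start (2.2) at a point of $\{g>0\}$. The solution stays in that set. Apply Lemma 2.3 to $U_p$ and the best products in the hypothesis. The bracket in (2.3) is their margin, so $e^{-t}D(t)$ is nondecreasing.

The matrix of (2.2) is $I-A\prec\frac12I$, so $\|\beta(t)\|=O(e^{\rho t})$ for some $\rho\in(0,\frac12)$. Since $D\le\frac12\|\beta\|^2-U_g(\beta)$, we obtain
$$D(0)\le\limsup_{t\to\infty}e^{-t}D(t)\le0.$$
In the general case, apply this to $\theta g$ and let $\theta\uparrow1$. ∎

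We call a pair of quadratics $(q,g)$, on $\mathbb R^s$ and $\mathbb R^\ell$ respectively, a *certificate* if
$$\nabla^2g\preceq\tfrac14I,\qquad q(\beta,\omega)\le g(\beta)\ \text{ for all }\xi,\qquad U_g(\beta)\ge u_0(\xi)\ \text{ whenever }q(\xi)>0.$$

THEOREM 2.5. *There is a certificate $(q,g)$ with $\sigma(q)=v^*$, and the tariff*
$$p^*=\max\{c,P_g\}=c+(P_g-c)_+$$
*solves (P). One can take $q$ and $g$ concave if $\mathcal U$ is downward closed, and $q=g$ if $s=\ell$.*

*Proof.* Let $(q,g)$ be any certificate and put $p=\max\{c,P_g\}$. If $q(\xi)>0$, then $g(\beta)>0$, so $p=P_g$ at $x_g(\beta)$. Since $p\ge P_g$, this product remains best, and its utility is at least $u_0(\xi)$. Hence $H(p,\xi)\ge g(\beta)\ge q(\xi)$. If $q(\xi)\le0$, then $H(p,\xi)\ge q(\xi)$ because all margins are nonnegative. Thus $\vartheta(p)\ge\sigma(q)$.

Conversely, let $p$ be any tariff with $\vartheta(p)>-\infty$. Take $q$ from Lemma 2.1 and put $g(\beta)=\sup_\omega q(\beta,\omega)\le\frac12\|\beta\|^2$. A partial supremum of a quadratic that is everywhere finite is attained and is again a quadratic. Therefore $p$ and $g$ satisfy the hypothesis of Proposition 2.4. A consumer with $q(\xi)>0$ buys from the firm under $p$, so
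$$u_0(\xi)\le U_p(\beta)\le U_g(\beta).$$
Thus $(q,g)$ is a certificate with $\sigma(q)\ge\vartheta(p)$. It has the two additional properties in the respective cases.

Apply this construction to a maximizing sequence of tariffs, obtaining $(q_n,g_n)$. The quadratics $\frac12\|\beta\|^2-q_n$ and $\frac12\|\beta\|^2-g_n$ are nonnegative. Their expectations under the moments $(\mu_0,M_0)$ are bounded. Since $M_0\succ\mu_0\mu_0^\top$, their coefficients are bounded.

Let $(q,g)$ be a limit point. If $q(\xi)>0$, then $q_n(\xi)>0$ eventually along the subsequence, so $U_g(\beta)\ge u_0(\xi)$ by continuity in $g$. The other required properties are closed. Upper semicontinuity gives $\sigma(q)\ge v^*$, and the first paragraph completes the proof. ∎

*Remark 2.6.* For (1.1), $v^*$ is also the supremum of the robust values of finite catalogs, which links (P) to the model of [12]. Indeed, suppose $v^*>0$, and let $(q,g)$ be a concave optimal certificate. For small $\delta>0$, the set $\Xi_\delta=\{q\ge\delta(1+\|\xi\|^2)\}$ is nonempty and compact. Offer a finite net of $\{x_g(\beta):\xi\in\Xi_\delta\}$ at prices $P_g-\delta/2$. All margins are positive, and the utility of $x$ is
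$$U_g(\beta)+\tfrac\delta2-\tfrac12\|A^{-1/2}(x-x_g(\beta))\|^2.$$
If the net is fine enough, each $\xi\in\Xi_\delta$ buys a product with margin at least $g(\beta)-\delta$. Hence $H\ge q-\delta(1+\|\xi\|^2)$ everywhere, and the catalog guarantees $v^*-O(\delta)$.

We record one more construction for later use. Let $g$ be concave and put $B:=A-I\succeq0$, so that $-\nabla^2g=B+B^2$. For $z\in\mathbb R^\ell$, let $\beta_z(t)$ solve (2.2) with $\beta_z(0)=\nabla P_g(z)$. The *ladder from $z$* is the curve $X_z(t):=x_g(\beta_z(t))$, $t\ge0$. By (2.1),
$$\dot X_z=\nabla g(\beta_z)=Ab-BX_z,\qquad X_z(t)=z+\int_0^te^{-B\tau}(Ab-Bz)\,d\tau. \tag{2.4}$$
Both $X_z$ and $\beta_z$ grow at most linearly. The margin of $P_g$ is nondecreasing along a ladder.

## 3. SDP reformulation.

In this section, the rivals sell finitely many products in the same characteristics space.

*Assumption 3.1.* The set $\mathcal U$ is downward closed, $\xi=\beta$, and
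$$u_0(\beta)=\max_{1\le k\le m}(z_k^\top\beta-r_k),$$
where $r_k\ge c(z_k)$ for all $k$ and $(z_1,r_1)=(0,0)$.

The case $m=1$ is a monopoly.

THEOREM 3.2. *Under Assumption 3.1,*
$$v^*=\max\{\sigma(g):\ g\text{ a concave quadratic},\ P_g(z_k)\le r_k,\ k=1,\dots,m\}, \tag{3.1}$$
*and $P_g$ solves (P) for every maximizer $g$. For the set (1.1), $v^*$ is the optimal value of*
$$\begin{aligned}
\max_{A,\bar x,\alpha,\Lambda,h,\tau}\quad&\tau-\sqrt{\gamma_1}\,\|\Sigma^{1/2}h\|-\gamma_2\operatorname{tr}(\Lambda\Sigma)\\
\text{s.t.}\quad&\begin{pmatrix}A+2\Lambda&-h&A\\-h^\top&\|\mu\|^2-2\alpha-2\tau&(\bar x-\mu)^\top\\A&\bar x-\mu&I\end{pmatrix}\succeq0,\quad A\succeq I,\quad\Lambda\succeq0,\\
&\begin{pmatrix}A&\bar x-z_k\\(\bar x-z_k)^\top&2(\alpha+r_k-z_k^\top\mu)\end{pmatrix}\succeq0,\quad k=1,\dots,m.
\end{aligned} \tag{3.2}$$
*Every solution of (3.2) gives the optimal tariff $\mu^\top x-\alpha+\frac12(x-\bar x)^\top A^{-1}(x-\bar x)$.*

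*Proof.* The inequalities $P_g(z_k)\le r_k$ are equivalent to $U_g\ge u_0$ everywhere. They imply $H(P_g,\cdot)\ge g$, and hence $\vartheta(P_g)\ge\sigma(g)$.

Conversely, take a concave certificate $(g,g)$ with $\sigma(g)=v^*$. Suppose that $P_g(z_k)>r_k$. At $\beta=\nabla P_g(z_k)$, we have $g(\beta)=P_g(z_k)-c(z_k)>0$ and $U_g(\beta)=z_k^\top\beta-P_g(z_k)<u_0(\beta)$. This contradicts the definition of a certificate and proves (3.1).

For (3.2), put $\zeta=\beta-\mu$. The displayed tariff is $P_g$ with
$$U_g=\alpha+\bar x^\top\zeta+\tfrac12\zeta^\top A\zeta,\qquad g=\tfrac12\|\mu\|^2-\alpha+\tfrac12\zeta^\top A\zeta-\tfrac12\|\bar x-\mu+A\zeta\|^2.$$
The last $m$ constraints say that $U_g\ge u_0$. By a Schur complement, the first constraint says that $g\ge q:=\tau+h^\top\zeta-\zeta^\top\Lambda\zeta$. The objective is $\sigma(q)$. So the tariff of each feasible point guarantees at least its objective value. A maximizer of (3.1), with $q=g$, gives a feasible point of value $v^*$. ∎

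COROLLARY 3.3. *For a monopoly that knows $\mathbb E\beta=\mu$ and $\operatorname{Cov}\beta\preceq\Sigma$, where $\Sigma\succ0$,*
$$v^*=\tfrac12\max_{B\succeq0}\left\{\|\mu\|^2-\mu^\top(2I+B)^{-1}\mu-\operatorname{tr}\big((B+B^2)\Sigma\big)\right\}. \tag{3.3}$$
*A maximizer $B$ gives the optimal tariff $\mu^\top(I+B)(2I+B)^{-1}x+\frac12x^\top(I+B)^{-1}x$.*

*Proof.* With $\bar x=x_g(\mu)$, we have
$$\sigma(g)=P_g(0)+\mu^\top\bar x-\tfrac12\bar x^\top(I+A^{-1})\bar x-\tfrac12\operatorname{tr}\big((B+B^2)\Sigma\big).$$
For fixed $A=I+B$, the best feasible choice is $P_g(0)=0$ and $\bar x=A(I+A)^{-1}\mu$. Then $b=\mu-A^{-1}\bar x=\bar x$, and substitution gives both claims. ∎

We now construct the worst-case distribution. For a concave quadratic $g$, let $F_k$ be the distribution of $\beta_{z_k}(T)$. For a tariff $p$, let $y_p(\beta)$ be a Borel selection of the product bought in the definition of $H(p,\beta)$, whether from the firm or from a rival.

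LEMMA 3.4. *Let Assumption 3.1 hold and let $P_g(z_k)=r_k$. Then every tariff $p$ satisfies*
$$\mathbb E_{F_k}H(p,\beta)\le\mathbb E_{F_k}g(\beta)-\tfrac12\mathbb E_{F_k}\|y_p(\beta)-x_g(\beta)\|^2.$$

*Proof.* We may assume that the left side is finite. Apply Lemma 2.3 along $\beta_{z_k}$, with $U=\max\{U_p,u_0\}$ and $y=y_p$. For a sale by the firm, the bracket in (2.3) equals $H$. For a purchase of the rival product $z_j$, it equals $r_j-c(z_j)\ge0=H$.

At $\beta=\beta_{z_k}(0)$ we have $U_g(\beta)=z_k^\top\beta-r_k$, so $D(0)\ge0$. Consequently,
$$\int_0^te^{-\tau}\left(H-g+\tfrac12\|y_p-x_g\|^2\right)d\tau\le e^{-t}D(t).$$
The bound on the bracket also gives $U\le\frac12\|\beta\|^2-H$. Hence $e^{-t}D(t)_+$ is integrable. Let $t\to\infty$ along a sequence on which it tends to zero. ∎

THEOREM 3.5. *Let Assumption 3.1 hold and let $g$ solve (3.1). Some mixture $F^*$ of the distributions $F_k$ with $P_g(z_k)=r_k$ belongs to $\mathcal F$ and satisfies*
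$$\mathbb E_{F^*}H(p,\beta)\le v^*-\tfrac12\mathbb E_{F^*}\|y_p(\beta)-x_g(\beta)\|^2\quad\text{for every tariff }p.$$
*In particular, $(P_g,F^*)$ is a saddle point, and randomizing over tariffs cannot improve on $v^*$.*

*Proof.* Let $P'$ be the derivative of $P_g$ with respect to $g$ in the direction of a quadratic $f$. Differentiating the first identity in (2.1) and using (2.4), we get
$$P'(X_z)-\frac{d}{dt}P'(X_z)=f(\beta_z).$$
By (1.2), $P'(z_k)=\mathbb E_{F_k}f$.

Let $\mathcal A=\{k:P_g(z_k)=r_k\}$. This set is nonempty, since otherwise a positive constant could be added to $g$. On the convex cone $\mathcal Q=\{f:\sigma(f)>-\infty\}$, whose members are concave, consider the convex functions
$$\Phi_k(f):=\mathbb E_{F_k}(f-g)-\sigma(f)+v^*,\qquad k\in\mathcal A.$$
Suppose that they are all negative at some $f$. After adding a constant to $f$, we have $\sigma(f)>v^*$ and $\mathbb E_{F_k}(f-g)<0$ for all $k\in\mathcal A$. For small $\epsilon>0$, the quadratic $g+\epsilon(f-g)$ is then feasible in (3.1) and has value above $v^*$. This is impossible.

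If finitely many real convex functions on a convex set are never all negative, some convex combination of them is nonnegative there [17, Theorem 21.1]. The corresponding mixture $F^*$ satisfies
$$\mathbb E_{F^*}f-\sigma(f)\ge\mathbb E_{F^*}g-v^*\qquad(f\in\mathcal Q).$$
Taking $f=0$ and $f=2g$ gives $\mathbb E_{F^*}g=v^*$. Hence $\mathbb E_{F^*}f\ge\sigma(f)$ for all quadratics $f$. Since $\mathcal U$ is closed and convex, $F^*\in\mathcal F$. Lemma 3.4 finishes the proof. ∎

*Example 3.6.* In Corollary 3.3, let
$$\mu=\begin{pmatrix}3\\8\end{pmatrix},\qquad\Sigma=\begin{pmatrix}1/3&1/2\\1/2&4/5\end{pmatrix}.$$
The concave function maximized in (3.3) has gradient $ww^\top-\Sigma-B\Sigma-\Sigma B$, where $w=(2I+B)^{-1}\mu$. The gradient vanishes at $B=\operatorname{diag}(1,2)$. Thus $v^*=364/15$, and an optimal tariff is $2x_1+6x_2+x_1^2/4+x_2^2/6$. A worst-case taste is $(4-2Z,\,9-3Z^2)$, with $Z$ uniform on $[0,1]$.

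## 4. Size of the product line.

The tariffs above offer every product. We now determine how many of them are needed. In this section, rivals may have demand shocks and arbitrary prices.

*Assumption 4.1.* The set $\mathcal U$ is downward closed, $v^*>0$, and $u_0=\max_{1\le k\le m}u_k$, where each $u_k$ is affine in $\xi$ and $u_1=0$.

### 4.1. One ladder for each outside option.

Fix a concave certificate $(q,g)$ with $\sigma(q)=v^*$. We first find, for each outside option, a single product that defeats it for all consumers with $q>0$.

LEMMA 4.2. *Under Assumption 4.1, there are $\hat z_1,\dots,\hat z_m$ such that $P_g(\hat z_k)\ge c(\hat z_k)$ and*
$$\beta^\top\hat z_k-P_g(\hat z_k)\ge u_k(\xi)\qquad\text{whenever }q(\xi)>0.$$

*Proof.* Since $v^*>0$, the concave function $q$ is positive somewhere. Hence $\{q\ge0\}$ is the closure of $\{q>0\}$, and $U_g-u_k\ge0$ on it.

A convex quadratic that is bounded below on a nonempty set defined by finitely many convex quadratic inequalities attains its minimum [13]. Let $\xi^k=(\beta^k,\omega^k)$ minimize $U_g-u_k$ on $\{q\ge0\}$, and put $\hat z_k=x_g(\beta^k)$. The linearization of $U_g-u_k$ at $\xi^k$ is $\beta^\top\hat z_k-P_g(\hat z_k)-u_k(\xi)$. By first-order optimality, it is nonnegative on $\{q\ge0\}$. The margin at $\hat z_k$ is $g(\beta^k)\ge q(\xi^k)\ge0$. ∎

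THEOREM 4.3. *Under Assumption 4.1, let $\Gamma$ be the closure of the union of the ladders from $\hat z_1,\dots,\hat z_m$. The tariff equal to $P_g$ on $\Gamma$ and to $+\infty$ elsewhere solves (P).*

*Proof.* Margins on $\Gamma$ are nonnegative, and $\Gamma$ contains the ladder from each of its points. By Lemma 4.2, a consumer with $q(\xi)>0$ has a utility-maximizing option $z\in\Gamma$. Her utility along $X_z(t)$ is maximal at $t=0$. By (2.4),
$$(\beta-\beta_z(0))^\top\nabla g(\beta_z(0))\le0.$$
Concavity gives $q(\xi)\le g(\beta)\le g(\beta_z(0))=P_g(z)-c(z)$. Thus $H\ge q$ everywhere. ∎

### 4.2. The sharp dimension law.

A single ladder can span all of $\mathbb R^\ell$. Let $v_N$ be the supremum of $\vartheta(p)$ over tariffs whose offered products lie in some linear subspace of dimension at most $N$. Define
$$\varepsilon(m,d):=\sup\left(1-v_{md}/v^*\right),$$
where the supremum is over all $\ell$, $s$, $\mathcal U$ and $u_1,\dots,u_m$ satisfying Assumption 4.1.

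THEOREM 4.4. *There is an absolute constant $C$ such that, for all $m\ge1$ and $d\ge2$,*
$$d^{-C}e^{-\pi\sqrt{2d}}\le\varepsilon(m,d)\le d^{C}e^{-\pi\sqrt{2d}}.$$
*The lower bound holds already under Assumption 3.1, with a known mean and an upper bound on the covariance.*

We need two lemmas. Put $\kappa(u):=\log\coth(|u|/2)$ and $y_j:=\pi\sqrt{2j}$. For $a,a'>0$,
$$\left|\frac{a-a'}{a+a'}\right|=e^{-\kappa(\log a-\log a')}. \tag{4.1}$$

LEMMA 4.5. *(i) For every $i\ge0$, $\sum_{j\ge0,\,j\ne i}\kappa(y_i-y_j)\le y_i/2+C$.*

*(ii) If $Y=y_J$ is sufficiently large and $0\le y\le Y-\log Y+1$, then*
$$\sum_{j=0}^J\kappa(y-y_j)\ge y/2-C\log Y.$$

*Proof.* The expansion $\kappa(u)=2\sum_{k\ge1\text{ odd}}e^{-k|u|}/k$ gives $\int_{\mathbb R}\kappa=\pi^2/2$. For $y\ge0$, the function $f(t)=\kappa(y-\pi\sqrt{2t})$ increases up to its singularity and decreases afterwards. Moreover,
$$\int_0^\infty f=\frac1{\pi^2}\int_0^\infty u\,\kappa(y-u)\,du=\frac y2+\frac1{\pi^2}\int_0^\infty u\,\kappa(y+u)\,du\in\left[\frac y2,\frac y2+C\right].$$

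For (i), take $y=y_i$ and bound each $f(j)$ by the integral over the adjacent unit interval in the direction of $i$.

For (ii), let $f_1=\min\{f,\kappa(1/Y)\}$. Since $f_1$ is unimodal,
$$\sum_{j=0}^Jf_1(j)\ge\int_0^Jf_1-\kappa(1/Y),$$
and $\kappa(1/Y)=O(\log Y)$. Truncation removes at most $CY\int_{|u|\le1/Y}\kappa=O(\log Y)$ from the integral. Finally, $\int_J^\infty f\le CYe^{-(Y-y)}=O(1)$. ∎

By (2.4), ladders are built from the functions $\varphi_\lambda(t):=\int_0^te^{-\lambda\tau}d\tau$. The next lemma approximates all of them from one small space.

LEMMA 4.6. *For all sufficiently large $n$, there is a space $\mathcal E$, spanned by $n$ functions $\varphi_{\lambda'}$ with $\lambda'>-\frac12$ and containing $\varphi_0$, with the following property. For each $\lambda>0$, some $e_\lambda\in\varphi_\lambda+\mathcal E$ satisfies*
$$\mathbb E\left[e_\lambda^2+\frac{\dot e_\lambda^2}{\lambda+\lambda^2}\right]\le\delta_n\,\mathbb E\varphi_\lambda^2,\qquad\delta_n:=n^Ce^{-\pi\sqrt{2n}}. \tag{4.2}$$

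*Proof.* Let $J=n-2$ and $Y=y_J$. Put $a_j=e^{Y'-y_j}$ for $0\le j\le J$, where $Y'\in[Y-\log Y-1,\,Y-\log Y]$ is chosen so that no $a_j$ equals $\frac12$. Add the node $a_{J+1}=\frac12$. Let $\mathcal E$ be spanned by the functions $\varphi_{a_j-1/2}$, and define
$$\mathcal B_0(\zeta)=\prod_{j=0}^J\frac{\zeta-a_j}{\zeta+a_j},\qquad\mathcal B(\zeta)=\frac{\zeta-1/2}{\zeta+1/2}\,\mathcal B_0(\zeta).$$
By (4.1) and Lemma 4.5(ii),
$$\mathcal B(a)^2\le\mathcal B_0(a)^2\le Y^Ca\,e^{-Y'}\qquad(\tfrac12\le a\le a_0). \tag{4.3}$$

Put $a=\lambda+\frac12$. If $a$ is a node, take $e_\lambda=0$. Otherwise, let $\rho$ be a real rational function that is bounded at infinity, has only simple poles among the points $-a_j$, and satisfies $\rho(-a)=1$.

The Laplace transform of $e^{-t/2}\varphi_\lambda$ is $1/((\zeta+\frac12)(\zeta+a))$. The partial fraction expansion of $\rho(\zeta)/(\zeta+a)$ therefore gives an $e_\lambda\in\varphi_\lambda+\mathcal E$ for which $e^{-t/2}e_\lambda$ and $e^{-t/2}\dot e_\lambda$ have the transforms
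$$\frac{\rho(\zeta)}{(\zeta+\frac12)(\zeta+a)}\qquad\text{and}\qquad\frac{\rho(\zeta)}{\zeta+a}.$$
We have $\lambda+\lambda^2=a^2-\frac14$ and $\mathbb E\varphi_\lambda^2=1/(a(a+\frac12))$. By Plancherel's theorem, the left side of (4.2) divided by $\mathbb E\varphi_\lambda^2$ equals
$$\Delta:=\frac a{2\pi\lambda}\int_{\mathbb R}\frac{|\rho(\mathrm i\tau)|^2}{\tau^2+1/4}\,d\tau.$$
We choose $\rho$ in two ways, using $|\mathcal B(\mathrm i\tau)|=1$ and $\mathcal B(a)\mathcal B(-a)=1$.

Case 1: $\lambda\le1$. Take $\rho(\zeta)=\mathcal B(a)\mathcal B(\zeta)$. By (4.3),
$$\Delta=\frac{a\lambda}{(\lambda+1)^2}\,\mathcal B_0(a)^2\le CY^Ce^{-Y'}.$$

Case 2: $\lambda>1$. In $\mathcal B(a)\mathcal B(\zeta)$, replace the two factors belonging to one node $a_j$ by
$$\frac{(a-a_j)(\zeta+\frac12)}{\lambda(\zeta+a_j)}.$$
This factor also equals one at $\zeta=-a$. Direct integration gives
$$\Delta=\frac{a(a+a_j)^2}{2a_j\lambda^3}\,\mathcal B(a)^2.$$
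If $a\le a_0$, choose a node within a bounded ratio of $a$. This is possible because $y_{j+1}-y_j\le\pi\sqrt2$ and $a_J<1$. Then $\Delta\le C\mathcal B(a)^2/a\le CY^Ce^{-Y'}$. If $a>a_0$, choose $j=0$, which gives $\Delta\le C/a_0=Ce^{-Y'}$.

Since $Y'=\pi\sqrt{2n}-O(\log n)$, (4.2) follows. ∎

*Proof of Theorem 4.4: upper bound.* Since $\varepsilon(m,d)\le1$, we may assume that $d$ is large. Apply Lemma 4.6 with $n=d-1$. Then $\delta:=\delta_n<\frac14$, and we put $\theta=1-4\delta$. We use $(q,g)$ and $\hat z_k$ from Section 4.1, and we write $R=B+B^2=-\nabla^2g$.

Step 1: approximate each ladder. Fix $z=\hat z_k$, and abbreviate $X=X_z$ and $\beta=\beta_z$. By (2.4), $X-z=\sum_\lambda\varphi_\lambda v_\lambda$, where $v_\lambda$ is the component of $Ab-Bz$ in the $\lambda$-eigenspace of $B$. Put
$$e=\sum_{\lambda>0}e_\lambda v_\lambda,\qquad W=X-e.$$
Then $W(0)=z$, and the coordinates of $W-z$ belong to $\mathcal E$. Thus $W$ lies in a linear subspace of dimension at most $n+1=d$. By (4.2) and orthogonality of the eigenspaces,
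$$\eta:=\mathbb E\left[\|e\|^2+\dot e^\top R^\dagger\dot e\right]\le\delta\,\mathbb E\|X-z\|^2.$$
The triangle inequality gives $\mathbb E\|W-z\|^2\ge\frac14\mathbb E\|X-z\|^2$. Therefore
$$\eta\le(1-\theta)\,\mathbb E\|W-z\|^2. \tag{4.4}$$

Step 2: bound $g$ by affine functions. Expand $g$ at $\beta(t)$, where its gradient is $\dot X=\dot W+\dot e$. Since $\dot e$ lies in the range of $R$, completing the square gives
$$g(\beta')\le L(t)+\dot W(t)^\top\beta'\quad\text{for all }\beta',\qquad L:=g(\beta)-\dot W^\top\beta+\tfrac12\dot e^\top R^\dagger\dot e. \tag{4.5}$$
Let $\psi=P_g(X)-\beta^\top e$. Using $P_g(X)=c(X)+g(\beta)$, $\nabla P_g(X)=\beta$ and $\dot\beta=\beta-X$, we find
$$c(W)+L=\psi-\dot\psi+\tfrac12\left(\|e\|^2+\dot e^\top R^\dagger\dot e\right).$$
All these curves and their derivatives grow at an exponential rate below $\frac12$, so (1.2) applies to quadratic expressions in them. Hence
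$$\mathbb E[c(W)+L]=P_g(z)+\eta/2. \tag{4.6}$$

Step 3: price a subspace. Let $S$ be the span of the $m$ curves $W$, so that $\dim S\le md$. For $\beta'\in S$, define
$$g_S(\beta')=\sup_{w\perp S}g(\beta'+w).$$
Since $\dot W\in S$, (4.5) holds for $g_S$ as well. In particular, $g_S$ is a finite concave quadratic. Let $\widetilde P$ be the tariff that Definition 2.2 assigns to $\theta g_S$ in the space $S$.

Along the curve $y=(1-\theta)z+\theta W$, (2.1) and (4.5) give
$$\widetilde P(y)-c(y)=\theta g_S(\nabla\widetilde P(y))\le\theta L+\frac d{dt}\widetilde P(y).$$
By (1.2), (4.6), (4.4) and $c(z)\le P_g(z)$,
$$\begin{aligned}
\widetilde P(z)&\le\mathbb E[c(y)+\theta L]\\
&=(1-\theta)c(z)+\theta\left(P_g(z)+\frac\eta2\right)-\frac{\theta(1-\theta)}2\,\mathbb E\|W-z\|^2\le P_g(z).
\end{aligned}$$
Thus $\widetilde P(\hat z_k)\le P_g(\hat z_k)$ for every $k$.

Offer the products of $S$ at prices $\max\{c,\widetilde P\}$. Consider a consumer with $q(\xi)>0$, and let $\beta_S$ be the projection of her taste $\beta$ on $S$. Her best product under $\widetilde P$ has margin $\theta g_S(\beta_S)\ge\theta q(\xi)>0$, so the floor at cost does not affect her choice. Her utility is at least $\beta^\top\hat z_k-\widetilde P(\hat z_k)\ge u_k(\xi)$ for every $k$, by Lemma 4.2. All other consumers yield nonnegative profit. Hence $H\ge\theta q$ everywhere, and $v_{md}\ge(1-4\delta)v^*$. ∎

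*Proof of Theorem 4.4: lower bound.* Put $n=d+2$, $Y=y_{n-1}$, and $a_i=e^{Y-y_i}\ge1$ for $0\le i<n$. Let $s=\ell=mn$. Let $B$ be block diagonal with $m$ copies of $\operatorname{diag}(a_i-\frac12)$, and put $A=I+B$. Let $w_k$ be the indicator vector of the $k$th block. The outside options are
$$z_k=w_1-w_k,\qquad r_k=c(z_k).$$
Define
$$P(x)=c(x)+\bar r-\tfrac12(x-w_1)^\top(I-A^{-1})(x-w_1),\qquad \bar r=\tfrac12w_1^\top(I-A^{-1})w_1\le\tfrac n2.$$
The Hessian of $P$ is $A^{-1}$, so $P=P_g$ for a concave quadratic $g\le\bar r$. Also $P(z_k)=r_k$ for all $k$, and the ladders are
$$X_{z_k}(t)=w_1-e^{-Bt}w_k.$$

Let $F^*=\frac1m\sum_kF_k$. Its covariance is nonsingular, because a constant and exponentials with distinct positive rates are linearly independent. Let $\mathcal U$ fix the mean at that of $F^*$ and bound the covariance from above by that of $F^*$. Assumption 3.1 holds. By (3.1) and Lemma 3.4,
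$$v^*=\sigma(g)=\mathbb E_{F^*}g\in(0,n/2].$$

Suppose that a tariff $p$ offers products only in a subspace $S$ with $\dim S\le md$. All purchases, including those from rivals, then lie in $S'=S+\operatorname{span}\{w_1,\dots,w_m\}$. The orthogonal projection $\Pi$ on $S'^\perp$ has rank at least $m$.

Let $G$ be the Cauchy matrix with entries $G_{ij}=\mathbb Ee^{-(a_i+a_j-1)T}=1/(a_i+a_j)$. Then
$$\mathbb E_{F^*}\|y_p-x_g\|^2\ge\frac1m\sum_{k=1}^m\mathbb E\|\Pi e^{-BT}w_k\|^2=\frac1m\operatorname{tr}\big(\Pi\operatorname{diag}(G,\dots,G)\big)\ge\lambda_{\min}(G).$$
Lemma 3.4 gives $\vartheta(p)\le v^*-\frac12\lambda_{\min}(G)$. Hence $\varepsilon(m,d)\ge\lambda_{\min}(G)/n$.

Finally, Cauchy's determinant formula, (4.1) and Lemma 4.5(i) yield
$$(G^{-1})_{ii}=2a_i\prod_{j\ne i}\left(\frac{a_i+a_j}{a_i-a_j}\right)^2\le Ce^{Y-y_i}e^{y_i}=Ce^Y.$$
Therefore $\lambda_{\min}(G)\ge1/\operatorname{tr}(G^{-1})\ge e^{-Y}/(Cn)$. Since $Y=\pi\sqrt{2d}+O(1)$, the lower bound follows. ∎

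## 5. Conclusions.

We have solved the distributionally robust product line problem with quadratic costs and two-moment information, in the sense that a quadratic markup, floored at zero, is optimal in every dimension and against any fixed rivals. Under Assumption 3.1, the worst case lies on at most $m$ explicit curves, and for Delage–Ye sets the optimal tariff comes from one SDP. Under Assumption 4.1, the firm needs only one curve of products for each outside option. The number of dimensions needed to attain a fraction $1-\epsilon$ of the optimum is of order $m\log^2(1/\epsilon)$ in the worst case, however many characteristics there are.

The proofs use the quadratic cost, the freedom to choose products, and the absence of support constraints. They do not determine optimal prices for a catalog fixed in advance, as in [12].
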